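\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{\lVert#1\rVert_{\mathbb T}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathbf e}

\begin{document}
\title[The quantitative Helly number]{Stable classification of signals under a finite Abelian group action: the quantitative Helly number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orbits of a finite Abelian group $G=\ZZ_{n_1}\times\cdots\times\ZZ_{n_r}$ acting on $\CC^N$ are separated by the moduli of the entries together with monomials that involve $r+1$ phases each. We determine how many phases a measurement must involve for the separation to be stable. For bi-Lipschitz distortion $D$, at least polylogarithmic in $|G|$, about
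\[
r+1+\frac{1}{\log\log D}\sum_i\log_+\frac{n_i}{D}
\]
phases suffice. For the translation action each of the two terms is necessary, with the same leading constant. In particular, for $d$-dimensional images of side $n$, the best distortion obtainable with $\kappa\log n/\log\log n$ Fourier phases per measurement is $n^{(1-\kappa/d)_++o(1)}$. Polyspectra of bounded order therefore have distortion at least $n^{1-o(1)}$, however they are normalized by the power spectrum. Our transforms raise only phases to high powers, are bi-Lipschitz on all of $\CC^N$, and have $O(N\log^4|G|)$ components. The main tool is a sharp quantitative Helly theorem for Bohr sets.
\end{abstract}
\maketitle

\section{Introduction}

A standard way to compare signals up to translation is to pass to the Fourier domain and multiply a few coefficients together so that the effect of the shift cancels. The power spectrum, the bispectrum and the higher polyspectra are all of this form. Such measurements are attractive because each one involves only a few frequencies. For classification they should also be stable: the distance between the measurements of two signals should be comparable to the distance between their orbits.

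If stability is ignored, very few frequencies are needed. A family of cosets in a finite Abelian group of rank $r$ has a common point as soon as every $r+1$ of them do \cite{DS}. Because of this Helly property, monomials in $r+1$ variables separate orbits \cite{Dom}. Cahill, Contreras and Contreras Hip \cite{CCH0,CCH} turned such monomials into low dimensional complete transforms, using two entries per monomial for cyclic groups and three for images. In \cite{CCH} the high powers are placed on the phases alone, and the moduli enter through a common weight. That transform is Lipschitz between signals of equal support, but it is discontinuous and comes with no lower Lipschitz bound. This leaves open how stable a transform of this type can be, and whether the Helly number is still the right number of entries.

Later work has concentrated on other kinds of invariants. Bi-Lipschitz invariants exist for every finite group \cite{EB}, although differentiable ones fail for non-free actions \cite{CIM}. Max filters \cite{CIMP} give distortion polynomial in $|G|$; see \cite{BDMQV} for an account of the known bounds. For flat tori the worst distortion is known up to a logarithmic factor \cite{KN,ART}, and flat tori were used in \cite{DR} to show that $\ell^2(\ZZ)/\ZZ$ has infinite distortion. These results place no limit on the number of entries in a measurement. Recent results on low order invariants, such as \cite{CO,EK,SZZ}, concern exact separation.

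Here we find the tradeoff between the distortion of a transform and its \emph{order}, that is, the number of phases that one measurement may involve. Our main result, Theorem \ref{main}, covers all finite Abelian groups. For translations of signals of length $n$, and for $D$ between a large power of $\log n$ and $n^{1-\epsilon}$, it says that the order needed for distortion $D$ is essentially
\[
\frac{\log (n/D)}{\log\log D},
\]
whereas order two is enough for separation. We add some remarks.

\begin{itemize}
\item[1)] The lower bound allows arbitrary dependence on all the moduli, arbitrary functions of $k$ phases, and any number of measurements. It applies to the transforms of \cite{CCH0,CCH} and to all their reweightings. It also applies to polyspectra normalized by any function of the power spectrum.
\item[2)] The obstruction is arithmetic. For $G=\ZZ_n$, bad signals are carried by the frequencies $p^{-1}\bmod n$, where $p$ runs over small primes. Two such signals can be almost aligned on every small set of frequencies and still lie on distant orbits. The factor $\log\log D$ comes from the size of the primes.
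\item[3)] The transforms in the upper bound have the form proposed in \cite{CCH}: weighted monomials in the phases, followed by a linear map. Thus the discontinuity of the phase does not prevent global bi-Lipschitz bounds. The distortion does not depend on $N$.
\item[4)] The target dimension is linear in $N$ up to a power of $\log|G|$. The number of monomials before the linear map is quasi-polynomial, and we do not claim a fast algorithm.
\end{itemize}

Several ingredients are adapted from elsewhere. Lemma \ref{test} is a binomial version of the periodic Gaussian test of Aharonov and Regev \cite{AR}; testing lattices by sparse dual vectors is studied in \cite{CCGG}. The choice of coordinates in Section \ref{sampling} is sensitivity sampling \cite{LS}, in a form close to that used for sparsifying codes and Cayley graphs \cite{KPS,HLMPZ}. The lower bound uses the Fourier method of Khot and Naor \cite{KN}. Its examples are related to Chinese remainder codes \cite{GRS}, and distinct prime denominators are used to control characters of small support in the edit distance lower bound \cite{OAI}. Quantitative Helly theorems for convex sets go back to \cite{BKP}.

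Section 2 states the results. In Section 3 we build the transform, assuming a quantitative Helly property of $G$. Section 4 establishes that property for all finite Abelian groups. Section 5 shows that fewer phases do not suffice.

\section{Notation and main results}

We write $\TT=\RR/\ZZ$ and $\ee(\theta)=e^{2\pi i\theta}$, and $\tn\theta$ is the distance from $\theta$ to the nearest integer. Thus $4\tn\theta\le|\ee(\theta)-1|\le2\pi\tn\theta$. The letter $C$ denotes absolute constants that may change from line to line, and $[t]=\{1,\dots,t\}$.

The invariant factors of a finite Abelian group $A$ are denoted by $n_1(A),n_2(A),\dots$, where $n_{i+1}(A)$ divides $n_i(A)$ and $n_i(A)=1$ beyond the rank. If $A'$ is a subgroup or a quotient of $A$, then $n_i(A')$ divides $n_i(A)$. Throughout, $G$ is a finite Abelian group of rank $r$ with $|G|\ge3$. We put $n_i=n_i(G)$ and
\[
m=\lceil\log_2|G|\rceil+1,\qquad E_G(T)=\sum_{i=1}^r\log_+\frac{n_i}{T}\quad(T\ge1).
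\]

A unitary action of $G$ on $\CC^N$ is always written in an orthonormal basis in which
\[
(gx)_j=\ee(\chi_j(g))\,x_j,
\]
where $\chi_1,\dots,\chi_N:G\to\TT$ are characters. The \emph{translation action} on $\CC^G$ is the case where every character occurs once, and then the $x_j$ are the Fourier coefficients. A \emph{relation} is a vector $a\in\ZZ^N$ with $\sum_ja_j\chi_j=0$. It is \emph{$k$-sparse} if it has at most $k$ nonzero entries. We write $x=s\,\ee(\theta)$ when $x_j=s_j\ee(\theta_j)$, with moduli $s\in[0,\infty)^N$ and phases $\theta\in\TT^N$.

The quotient metric is $d_G(x,y)=\min_g\norm{x-gy}$. A map $\Phi$ from $\CC^N$ to a Hilbert space has \emph{distortion at most $D$} if, for some $\alpha>0$,
\[
\alpha\,d_G(x,y)\le\norm{\Phi(x)-\Phi(y)}\le D\alpha\,d_G(x,y)\qquad(x,y\in\CC^N).
\]
Such a map is $G$-invariant.

\begin{definition}
A map $\Phi$ has \emph{order at most $k$} if, for every $s$, the function $\theta\mapsto\Phi(s\,\ee(\theta))$ is a sum of functions that each depend on at most $k$ of the $\theta_j$. A \emph{monomial transform of order at most $k$} is a map $\ell\circ\Phi_0$, where $\ell$ is real linear and $\Phi_0$ has finitely many components, each of the form
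\[
c(s)\,\ee(a\cdot\theta)=c(s)\prod_j\Big(\frac{x_j}{|x_j|}\Big)^{a_j}.
\]
Here $a$ is a $k$-sparse relation, and $c$ is a Lipschitz function that vanishes whenever $s_j=0$ for some $j$ with $a_j\ne0$.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{main}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds for every $G$ and every $D\ge m^{C_\eta}$.
\begin{itemize}
\item[(i)] Every unitary action of $G$ on $\CC^N$ has a monomial transform $\Phi:\CC^N\to\RR^p$, with $p\le CNm^4$, of distortion at most $D$ and order at most
\[
k^+=r+1+(1+\eta)\frac{E_G(D^{1-\eta})}{\log\log D}.
\]
\item[(ii)] For the translation action, every map into a Hilbert space with distortion at most $D$ has order at least $r+1$ and greater than
\[
k^-=(1-\eta)\frac{E_G(D^{1+\eta})}{\log\log D}.
\]
\end{itemize}
\end{theorem}

Apart from the parameter $\eta$, the two bounds differ by at most a factor of two. They agree asymptotically when either term dominates. This is the case for signals and images.

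\begin{corollary}\label{images}
Fix $d\ge1$, let $G=\ZZ_n^d$ act by translation, and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $k\ge d+1$ and $k\log\log n/\log n\to\kappa\in[0,\infty)$, then the infimum of the distortions of maps of order at most $k$ is
\[
n^{(1-\kappa/d)_++o(1)}.
\]
\item[(b)] If $D=n^{o(1)}$ and $\log D/\log\log n\to\infty$, then the least order that allows distortion $D$ is $(d+o(1))\log n/\log\log D$.
\item[(c)] For every sufficiently large fixed $c$, the least order that allows distortion $(\log n)^c$ is comparable to $\log n/\log\log\log n$.
\end{itemize}
\end{corollary}

The combinatorial statement behind these results is a Helly theorem for Bohr sets.

\begin{theorem}\label{helly}
Let $\eta,G,D,k^\pm$ be as in Theorem \ref{main}. Consider any finite system of inequalities
\[
\tn{\chi_j(g)-\theta_j}\le\epsilon_j,
\]
where $\chi_j$ is a character, $\theta_j\in\TT$ and $\epsilon_j>0$. If every subsystem of at most $k^+$ inequalities has a solution $g\in G$, then some $g\in G$ satisfies $\tn{\chi_j(g)-\theta_j}\le D\epsilon_j$ for all $j$. If $k^-\ge1$, this statement is false with $k^-$ in place of $k^+$.
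\end{theorem}

\section{A bi-Lipschitz transform built from phase monomials}

Given characters $\chi_1,\dots,\chi_t$, weights $w_1,\dots,w_t>0$ and a set $J\subset[t]$, put
\[
\Delta_J(\theta)=\min_{g\in G}\max_{j\in J}w_j\tn{\theta_j-\chi_j(g)}\qquad(\theta\in\TT^t).
\]
A maximum over the empty set is zero. We need a form of the Helly property in which only a few subsystems are examined, and these are chosen independently of $\theta$.

\begin{definition}
Let $B,F\ge1$. We say that $G$ has property $\mathrm H(k,B,F)$ if, for all $t\ge1$ and all characters and weights as above, there is a nonempty family $\mathcal J$ of at most $Ft$ subsets of $[t]$, each of size at most $k$, such that for every $\theta$,
\[
\max_{J\in\mathcal J}\Delta_J(\theta)\le1\quad\Longrightarrow\quad\Delta_{[t]}(\theta)\le B.
\]
\end{definition}

\begin{proposition}\label{transfer}
If $G$ has property $\mathrm H(k,B,F)$, then every unitary action of $G$ on $\CC^N$ has a monomial transform of order at most $k$, distortion at most $m^CB\sqrt F$, and target dimension at most $CNm^3(m+\log B)$.
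\end{proposition}

The proof occupies this section. Coordinates with $\chi_j=0$ are already invariant and can be appended to the transform, so we assume that all $\chi_j$ are nonzero.

\subsection{Random Invariant Monomials}

\begin{lemma}\label{test}
Let characters and weights $w_j\ge1$ be given, and let $J\subset[t]$. There is a random relation $a$, supported in $J$ and with $|a_j|\le2mw_j^2$, such that
\[
\EE(a\cdot\xi)^2\le Cm^2\sum_{j\in J}w_j^2\xi_j^2\qquad(\xi\in\RR^t),
\]
and such that $\EE|\ee(a\cdot\theta)-1|^2\ge1$ whenever $\Delta_J(\theta)>1$.
\end{lemma}

\begin{proof}
For $j\in J$ put $M_j=\lceil mw_j^2\rceil$, and let $b_j$ be half the sum of $2M_j$ random signs, all independent. Put $b_j=0$ for $j\notin J$. Then
\[
K(\theta):=\EE\,\ee(b\cdot\theta)=\prod_{j\in J}\cos^{2M_j}(\pi\theta_j)\le\exp\Big(-\pi^2\sum_{j\in J}M_j\tn{\theta_j}^2\Big).
\]
Let $\Omega$ be the event that $b$ is a relation. By orthogonality of characters,
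\[
\EE[\ee(b\cdot\theta)1_\Omega]=\frac1{|G|}\sum_gK(\theta-\chi(g)).
\]
Since $K\ge0$ and $K(0)=1$, we have $\mathbb P(\Omega)\ge1/|G|$. Let $a$ be $b$ conditioned on $\Omega$. If $\Delta_J(\theta)>1$, then $\EE\,\ee(a\cdot\theta)\le|G|e^{-\pi^2m}\le1/2$, which gives the last claim.

The variable $Y=(b\cdot\xi)^2/(C\sum_JM_j\xi_j^2)$ satisfies $\EE e^Y\le2$, by Hoeffding's inequality. Jensen's inequality gives $\EE[Y\mid\Omega]\le\log(2|G|)\le m$, and the moment bound follows.
\end{proof}

For the rest of this section let $n=n_1$, let $H$ be the least power of two with $H\ge n$, and put
\[
M=40m,\qquad t=2M^2m,\qquad\mathcal A=\big([N]\times\{1,2,4,\dots,H\}\big)\cup\{*\}.
\]
A \emph{list} is an element $\lambda\in\mathcal A^{t+1}$. We ignore its blank entries $*$ and write the others as $(j_l,h_l)$. For $\theta\in\TT^N$ put
\[
\Delta_\lambda(\theta)=\min_g\max_lh_l\tn{\theta_{j_l}-\chi_{j_l}(g)}.
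\]

\begin{lemma}\label{lists}
For every list $\lambda$ there is a measure $\mu_\lambda$ of mass at most $2$, on the $k$-sparse relations $a\in\ZZ^N$ with $\norm a_1\le(B|G|)^C$, such that $\mathcal T_\lambda(\theta)=\sum_a\mu_\lambda(a)|\ee(a\cdot\theta)-1|^2$ satisfies
\begin{gather}
\mathcal T_\lambda(\theta)\le Cm^3\sum_lh_l^2\tn{\theta_{j_l}}^2,\label{Tup}\\
\min\{\Delta_\lambda(\theta),1\}^2\le4B^2F(t+1)\,\mathcal T_\lambda(\theta)\quad\text{if }\Delta_\lambda(\theta)>\frac1{2n}.\label{Tlow}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that some entry is not blank. Let $\delta$ range over $1,\frac12,\frac14,\dots,\frac1{2H}$, which is at most $m+1$ values. For each $\delta$, apply property $\mathrm H(k,B,F)$ to the characters $\chi_{j_l}$ with weights $Bh_l/\delta$. Choose $J$ uniformly from the resulting family and draw a relation by Lemma \ref{test}. Adding the coefficients of repeated indices gives a $k$-sparse relation in $\ZZ^N$. Let $\mu_\lambda$ be the sum over $\delta$ of the laws of these relations, multiplied by $(\delta/B)^2$.

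The bounds on the mass and on $\norm a_1$ are immediate. The moment bound in Lemma \ref{test}, applied to the lift of $\theta$ to $[-\frac12,\frac12]^N$, gives \eqref{Tup}. If $\Delta_\lambda(\theta)>1/(2n)$, take the largest $\delta$ with $\delta<\Delta_\lambda(\theta)$. Then $\delta\ge\frac12\min\{\Delta_\lambda(\theta),1\}$. With weights $Bh_l/\delta$ the whole system has value greater than $B$. Hence one of the at most $F(t+1)$ sets $J$ has $\Delta_J>1$, and \eqref{Tlow} follows.
\end{proof}

\subsection{Weights Depending on the Moduli}\label{sampling}

Suppose that all $s_j>0$, and define
\[
\nu(g)=\Big(\sum_js_j^2\tn{\chi_j(g)}^2\Big)^{1/2},\qquad u_j=\min\{\nu(g):\tn{\chi_j(g)}\ge\tfrac14\}.
\]
Thus $u_j$ measures how far the signal must move along its orbit before the $j$th phase changes appreciably. The function $\nu$ is even and subadditive. Each $u_j$ is positive, and is a $\frac12$-Lipschitz function of $s$.

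\begin{lemma}\label{sens}
We have $u_j\tn{\chi_j(g)}\le\nu(g)/2$ for all $j$ and $g$, and
\[
\sum_j\frac{s_j^2}{u_j^2}\le16m^2.
\]
Moreover, the numbers $u_j$ lie in a union of at most $m$ intervals of the form $[y,my]$.
\end{lemma}

\begin{proof}
If $\beta=\tn{\chi_j(g)}>0$, some positive integer $i\le1/(2\beta)$ has $i\beta\ge1/4$. Then $u_j\le\nu(ig)\le\nu(g)/(2\beta)$.

Go through $G$ in order of increasing $\nu$. Keep an element if it is not a combination, with coefficients $0,\pm1$, of those already kept. The kept elements $g_l$ have distinct subset sums, so there are fewer than $m$ of them. Every $g$ is such a combination of elements $g_l$ with $\nu(g_l)\le\nu(g)$. If $g\ne0$, it follows that $\nu(g)\in[\nu(g_l),m\nu(g_l)]$ for some $l$, which proves the last claim.

Apply this representation to a minimizer in the definition of $u_j$. Since $\nu(g_l)=0$ forces $\chi_j(g_l)=0$, we get
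\[
\frac1{4u_j}\le\sum_{l:\,\nu(g_l)>0}\frac{\tn{\chi_j(g_l)}}{\nu(g_l)}.
\]
Square, use the Cauchy--Schwarz inequality, multiply by $s_j^2$ and sum over $j$. The right side becomes at most $m^2$.
\end{proof}

Let $\varphi$ be the continuous function that equals $1$ on $[1,2]$, vanishes outside $(\frac12,4)$, and is affine on the two remaining intervals. For $v\in2^{\ZZ}$ put
\[
\alpha_{j,v}=\frac{s_j\,\varphi(u_j/v)}{Mv}.
\]
For each $j$ at most three of these numbers are nonzero, and they have $u_j/4<v<2u_j$. Lemma \ref{sens} gives $\sum\alpha_{j,v}^2\le768m^2/M^2\le\frac12$.

Let $X$ be a random \emph{letter}, equal to $(j,v)$ with probability $\alpha_{j,v}^2$ and blank otherwise. We call $v$ its \emph{level}. A blank has level $0$ and contributes $0$ to all sums and maxima below. For any $f_j\ge0$,
\begin{equation}\label{mean}
M^{-2}\sum_js_j^2f_j\le\EE[v^2f_j]\le3M^{-2}\sum_js_j^2f_j.
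\end{equation}

The map $s\mapsto(v\alpha_{j,v})_{j,v}$ is $1$-Lipschitz into $\ell^2$. Indeed, along a segment of unit speed the derivative of $v\alpha_{j,v}$ is at most $M^{-1}(|\dot s_j|+s_j/v)$ in absolute value, and it vanishes almost everywhere on the set where $\alpha_{j,v}=0$. The norm of the derivative is therefore at most $(\sqrt3+\sqrt{768}\,m)/M\le1$.

For $v\in2^\ZZ$ define a map $\pi_v$ from letters to $\mathcal A$ by
\[
\pi_v(j,v')=(j,\min\{v'/v,H\})\quad\text{if }v'\ge v,
\]
and send all other letters to $*$. Let $\beta_v\in\RR^{\mathcal A}$ be the unit vector whose entries are the square roots of the probabilities of the values of $\pi_v(X)$. Its non-blank part is a $1/v$-Lipschitz function of $s$, and has squared norm at most $\frac12$. Hence $\beta_v$ is $2/v$-Lipschitz.

\subsection{The Transform}

Define a map $\Theta$ with components indexed by $i\in[N]$, $c\in\ZZ_4$, $\omega\in\mathcal A^t$, and $a$ in the support of $\mu_\lambda$, where $\lambda=((i,1),\omega)$:
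\begin{equation}\label{Theta}
\Theta_{i,c,\omega,a}(s\,\ee(\theta))=\sum_{v:\ \log_2v\equiv c\ (4)}v\alpha_{i,v}\prod_{l=1}^t\beta_v(\omega_l)\,\sqrt{\mu_\lambda(a)}\;\ee(a\cdot\theta).
\end{equation}
Near any given $s$, at most one $v$ contributes to each component. Put
\[
P(x)=\Big(\frac{s_j\ee(n\theta_j)}n\Big)_{j=1}^N,\qquad\Phi_0(x)=\big(s,\,P(x),\,\Theta(x)\big).
\]
So far $\Phi_0$ is defined on signals with no zero entry. It is $G$-invariant.

\begin{lemma}\label{bilip}
For all such signals $x$ and $y$,
\[
\frac{d_G(x,y)}{m^CB\sqrt F}\le\norm{\Phi_0(x)-\Phi_0(y)}\le m^Cd_G(x,y).
\]
\end{lemma}

\begin{proof}
Let $X_l=(j_l,v_l)$, $0\le l\le t$, be independent letters. If $v_l>0$, let $\lambda_l$ be the list obtained by moving $X_l$ to the front and applying $\pi_{v_l}$ to all the letters. Suppose that $x$ and $y$ have the same moduli $s$ and that their phases differ by $\theta$. Then \eqref{Theta} gives
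\begin{equation}\label{formula}
\norm{\Theta(x)-\Theta(y)}^2=\EE\big[v_l^2\,\mathcal T_{\lambda_l}(\theta)\big]\qquad(0\le l\le t).
\end{equation}

\emph{The upper bound.} By \eqref{Tup} and \eqref{mean}, the quantity \eqref{formula} is at most
\[
Cm^3\,\EE\sum_lv_l^2\tn{\theta_{j_l}}^2\le m^C\norm{x-y}^2.
\]
Next fix the phases and let $s$ move at unit speed. The derivative of $v\alpha_{i,v}\beta_v^{\otimes t}$ has norm at most $|(v\alpha_{i,v})'|+2t\alpha_{i,v}$. Summing squares over $i$ and $v$ shows that $\Theta$ moves at speed at most $\sqrt2(1+2t)$.

For general $x$ and $y$, with moduli $s$ and $s'$, let $y'$ have the moduli of $x$ and the phases of $y$. Then $\norm{y-y'}=\norm{s-s'}\le\norm{x-y}$, so the two estimates show that $\Theta$ is $m^C$-Lipschitz. The maps $s$ and $P$ are $1$-Lipschitz. Invariance now gives the upper bound.

\emph{The lower bound for equal moduli.} Put
\[
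\Delta=\min_g\max_{0\le l\le t}v_l\tn{\theta_{j_l}-\chi_{j_l}(g)}.
\]
We first show that $\Delta$ is large on average. Fix $g$ with $\nu(g)>0$. For a random letter, the variable $Y=v\tn{\chi_j(g)}$ satisfies $Y\le\nu(g)$ by Lemma \ref{sens}, and $\EE Y^2\ge\nu(g)^2/M^2$ by \eqref{mean}. Hence $Y\ge\nu(g)/(2M)$ with probability at least $1/(2M^2)$. Consequently, with probability at least $1-|G|e^{-m}\ge\frac12$,
\begin{equation}\label{pin}
\nu(g)\le2M\max_{1\le l\le t}v_l\tn{\chi_{j_l}(g)}\qquad\text{for all }g\in G.
\end{equation}

Fix $X_1,\dots,X_t$ satisfying \eqref{pin}. Let $g_*$ minimize the weighted error over these $t$ letters, and let $g$ attain $\Delta$. Both errors are at most $\Delta$, so $\nu(g-g_*)\le4M\Delta$. By Lemma \ref{sens},
\[
v_0\tn{\theta_{j_0}-\chi_{j_0}(g_*)}\le\Delta+\nu(g-g_*)\le5M\Delta.
\]
Since $g_*$ does not depend on $X_0$, we can square and average over $X_0$ using \eqref{mean}. This gives
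\begin{equation}\label{avg}
d_G(x,y)^2\le CM^4\,\EE\Delta^2.
\end{equation}

Next let $\Pi=\max_lv_l\tn{n\theta_{j_l}}/n$. We claim that
\begin{equation}\label{detect}
\Delta^2\le\Pi^2+4B^2F(t+1)\sum_{l=0}^tv_l^2\,\mathcal T_{\lambda_l}(\theta).
\end{equation}
Assume that $\Delta>\Pi$. Since $\Delta\le\frac12\max_lv_l$, there is a smallest level $v=v_i$ in the sample with $v\ge2\Delta$. Let $g'$ attain $\Delta_{\lambda_i}(\theta)$. By the definition of $\Delta$, there is an $l$ for which $\beta=\tn{\theta_{j_l}-\chi_{j_l}(g')}$ satisfies $v_l\beta\ge\Delta$. Then $v_l\ge v$, so this letter is not blank in $\lambda_i$.

If $\beta\le1/(2n)$, then $n\chi_{j_l}=0$ gives $\beta=\tn{n\theta_{j_l}}/n$, and so $\Pi\ge\Delta$. Thus $\beta>1/(2n)$. It follows that $\Delta_{\lambda_i}(\theta)>1/(2n)$, and that
\[
\Delta_{\lambda_i}(\theta)\ge\min\{v_l/v,H\}\,\beta\ge\min\{\Delta/v,\tfrac12\}=\Delta/v.
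\]
Now \eqref{Tlow} proves \eqref{detect}.

By \eqref{mean}, $\EE\Pi^2\le(t+1)\norm{P(x)-P(y)}^2$. Combining this with \eqref{formula}, \eqref{avg} and \eqref{detect} proves the lower bound for equal moduli.

\emph{The general case.} With $y'$ as above, the bounds already proved give
\[
d_G(x,y)\le\norm{s-s'}+m^CB\sqrt F\big(\norm{\Phi_0(x)-\Phi_0(y)}+m^C\norm{s-s'}\big).
\]
Since $\norm{s-s'}\le\norm{\Phi_0(x)-\Phi_0(y)}$, the lemma follows.
\end{proof}

The map $\Phi_0$ now extends by continuity to $\CC^N$, with the same bounds. Each component is $c(s)\ee(a\cdot\theta)$ with $c$ Lipschitz, and continuity forces $c(s)=0$ if $s_j=0$ and $a_j\ne0$.

\subsection{Reducing the Dimension}

Statements like the next one are known; see \cite{ZK}. We include a short proof.

\begin{lemma}\label{project}
Let $Q$ be a polynomial map of degree at most $\delta$, with $\delta\ge2$, from $\RR^V$ to a Euclidean space. There is a linear map $\ell$ into $\RR^p$, with $p\le CV\log\delta$, that changes distances in the image of $Q$ by a factor between $\frac12$ and $2$.
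\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of normalized nonzero differences $Q(z)-Q(z')$. Suppose that $K$ points of $\Sigma$ are $\epsilon$-separated, where $\epsilon\le1$. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $b=2V+\lceil C\epsilon^{-1}\log K\rceil$ linear forms give the $K$ points distinct strict sign patterns.

Warren's theorem \cite{War} states that $b\ge V'$ real polynomials of degree at most $\delta$ in $V'$ variables have at most $(4e\delta b/V')^{V'}$ strict sign patterns. With $V'=2V$, we find that $\kappa=V^{-1}\log K$ satisfies $\kappa\le2\log(C\delta(1+\kappa)/\epsilon)$. Thus $\log K\le CV\log(\delta/\epsilon)$.

Dudley's entropy integral now bounds the Gaussian width $w(\Sigma)$ by $C\sqrt{V\log\delta}$. By Gordon's theorem, a normalized Gaussian matrix with $C(1+w(\Sigma)^2)$ rows sends every point of $\Sigma$ to a vector of norm in $[\frac12,2]$, with positive probability. See \cite{Ver} for both facts.
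\end{proof}

\begin{proof}[Proof of Proposition \ref{transfer}]
By Lemma \ref{sens}, at most $Cm^2$ levels $v$ contribute to \eqref{Theta} at any given $s$. The contribution of one level is a fixed polynomial in the entries of $\beta_v$, the $4N$ numbers $v\alpha_{i,v}1_{\{\log_2v\equiv c\}}$, and the real and imaginary parts of the $\ee(\theta_j)$. The image of $\Phi_0$ therefore lies in the closure of the image of a polynomial map in $CNm^3$ variables, of degree at most $(B|G|)^C$. Take $\ell$ from Lemma \ref{project} and apply Lemma \ref{bilip}.
\end{proof}

\section{The Helly Property for Finite Abelian Groups}

Throughout this section $T\ge1$ is a real number, $q\ge8$ is an integer, and $\rho$ is the number of $i$ with $n_i>T$.

\begin{proposition}\label{family}
The group $G$ has property $\mathrm H(k,B,F)$ with $B=T(m2^q)^C$, $F=m+12q$ and
\[
k=r+1+\frac{E_G(T)}{\log q}+3\rho+\frac{E_G(T)+\rho\log T}{q\log2}.
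\]
\end{proposition}

The proof has two stages. We first select inequalities for as long as each one reduces a suitable volume by a factor $q$. When this stops, all the characters are close to having bounded order on the remaining Bohr set. The system can then be rounded to an exact one.

\subsection{Growth in Finite Abelian Groups}

For a finite Abelian group $A$ put
\[
V_T(A)=\prod_i\min\{n_i(A),T\}=\min_{\sigma\ge0}\ T^\sigma\prod_{i>\sigma}n_i(A).
\]
Equivalently, $V_T(A)$ is the least value of $T^\sigma[A:A_0]$, where $A_0$ is a subgroup generated by $\sigma$ elements. By combining generators in a subgroup $A'$ with lifts of generators in $A/A'$, we get
\begin{equation}\label{submult}
V_T(A)\le V_T(A')\,V_T(A/A').
\end{equation}

\begin{lemma}\label{growth}
Let $|A|\le|G|$, and let $U$ generate $A$. At least $V_T(A)$ elements of $A$ are sums of at most $m^2T$ elements of $U\cup(-U)$.
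\end{lemma}

\begin{proof}
Choose $p\le m-1$ elements of $U$ that generate $A$, and let $K$ be the kernel of the resulting map $\ZZ^p\to A$. We use the $\ell^1$ norm on $\RR^p$. Start with the subspace $W=\{0\}$. As long as some $z\in K\setminus W$ lies within distance $pT$ of $W$, replace $W$ by $W+\RR z$. At the end, every point of $W$ lies within distance $p^2T/2$ of $K\cap W$. This follows by rounding the coefficients of the added vectors one at a time, from last to first, as in \cite{Bab}.

Let $A'$ be the image of $W\cap\ZZ^p$ in $A$. Its elements have word length at most $p^2T/2$. Put $\sigma=p-\dim W$. The group $A/A'$ is a quotient of $\ZZ^p/(W\cap\ZZ^p)\cong\ZZ^\sigma$, so $|A'|\ge\prod_{i>\sigma}n_i(A)$.

Choose $\sigma$ standard basis vectors that are independent modulo $W$. Their combinations with coefficients in $\{0,\dots,\lfloor T\rfloor\}$ have distinct images in $A/A'$. Otherwise there would be a vector of $K\setminus W$ within distance $pT$ of $W$. We obtain at least $T^\sigma|A'|\ge V_T(A)$ elements of word length at most $p^2T/2+pT\le m^2T$.
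\end{proof}

\subsection{Selecting the Inequalities}

Fix characters $\chi_1,\dots,\chi_t$ and weights $w_j>0$. Put
\[
\nu_j(g)=w_j\tn{\chi_j(g)},\qquad\nu_J=\max_{j\in J}\nu_j,\qquad U_J=\{g\in G:\nu_J(g)\le2\},
\]
and let $R=12qm^2T$ and $R_1=2\cdot4^{6q}(m+q)R$.

\begin{lemma}\label{select}
There are a set $J\subset[t]$ with $|J|\le E_G(T)/\log q+3\rho$, and an integer $L$ with $2\le L\le\min\{R_1,2^{m+12q}\}$, such that $|LG|\le n_1\cdots n_\rho$ and
\[
\nu_j(Lb)\le R_1\qquad\text{for all }j\in[t],\ b\in U_J.
\]
\end{lemma}

\begin{proof}
For a subgroup $A$ put $Z_J(A)=\sum_{g\in A}e^{-\nu_J(g)/R}$. A \emph{state} is a pair $(J,u)$, where $u\le T$ is a positive divisor of $n_1$. Its group and its potential are
\[
A=u\langle U_J\rangle,\qquad\mathcal P(J,u)=\frac{Z_J(A)}{V_{T/u}(A)}.
\]
Let $\rho(J,u)$ be the number of invariant factors of $A$ that exceed $T/u$. We call the state \emph{reduced} if $\rho(J,u)$ is the rank of $A$.

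The group $A$ is generated by $uU_J$, on which $\nu_J\le2u$. Words of length at most $m^2T/u$ in these generators have $\nu_J\le R$. For any subgroup $A'\subset A$, Lemma \ref{growth} applied to $A/A'$ therefore gives $V_{T/u}(A/A')$ or more cosets that have a representative with $\nu_J\le R$. By subadditivity,
\begin{equation}\label{cosets}
Z_J(A)\ge e^{-1}\,V_{T/u}(A/A')\,Z_J(A').
\end{equation}
Taking $A'=\{0\}$ shows that every state has potential at least $e^{-1}$. We record three more facts.

(a) Adding an index to $J$ does not increase $\rho(J,u)$, and multiplies the potential by at most $e$. Indeed, the new group $A'$ is a subgroup of $A$, and $Z_{J\cup\{j\}}\le Z_J$. Now apply \eqref{cosets} and \eqref{submult}.

(b) Put $\rho'=\rho(J,u)$ and $c=n_{\rho'+1}(A)$. Then $c\le T/u$ and $c$ divides $n_1/u$, so $(J,uc)$ is a state. Its group $cA$ has the nontrivial invariant factors $n_i(A)/c>T/(uc)$, $i\le\rho'$. Thus it is reduced, with the same value of $\rho'$. Also
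\[
V_{T/u}(A/cA)=c^{\rho'}\prod_{i>\rho'}n_i(A)=\frac{V_{T/u}(A)}{V_{T/(uc)}(cA)},
\]
so \eqref{cosets} gives $\mathcal P(J,uc)\le e\,\mathcal P(J,u)$. We call this operation \emph{reduction}.

(c) Suppose that $(J,u)$ is reduced, that
\begin{equation}\label{gain}
Z_{J\cup\{j\}}(A)\le Z_J(A)/q,
\end{equation}
and that adding $j$ leaves $\rho(J,u)$ unchanged. Then the new state is reduced. The denominator $(T/u)^{\rho(J,u)}$ of the potential is unchanged, so the potential is divided by at least $q$.

Start from $(\emptyset,1)$, whose potential is $|G|/V_T(G)=e^{E_G(T)}$, and reduce. From now on $u$ is a multiple of $n_{\rho+1}$. As long as some $j$ satisfies \eqref{gain}, add it to $J$ and reduce if necessary. If $\rho=0$, then $A=\{0\}$ and no index is added. Otherwise, at most $\rho$ steps lower $\rho(J,u)$, and each of these multiplies the potential by at most $e^2$. All other steps divide it by at least $q$. The process therefore stops, and since $\log q>2$,
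\[
|J|\le\rho+\frac{E_G(T)+2\rho+2}{\log q}\le\frac{E_G(T)}{\log q}+3\rho.
\]

Consider the final state, and put $Z=Z_J(A)\ge1$. Give $g\in A$ the mass $e^{-\nu_J(g)/R}$. Fix $j$, and let $S=\{g\in A:\nu_j(g)\le(m+q)R\}$. The elements outside $S$ contribute at most $|G|e^{-m-q}\le Z/(2q)$ to $Z_{J\cup\{j\}}(A)$. Since \eqref{gain} fails, $S$ has mass at least $Z/(2q)$.

Let $b\in U_J$. For $0\le i\le6q$ we have $iub\in A$ and $\nu_J(iub)\le12qT\le R$. Each translate $S+iub$ thus has mass at least $Z/(2eq)$, and two of these $6q+1$ translates must meet. Hence
\[
\nu_j(iub)\le2(m+q)R\qquad\text{for some }1\le i\le6q.
\]
Take $L=u\operatorname{lcm}(1,\dots,6q)$. All the claims follow from the classical bound $\operatorname{lcm}(1,\dots,6q)\le4^{6q}$, together with $u\le\min\{T,n_1\}$ and $n_{\rho+1}\mid u$.
\end{proof}

\subsection{Rounding to an Exact System}

\begin{proof}[Proof of Proposition \ref{family}]
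Take $J$ and $L$ from Lemma \ref{select}, and let $I=\{j:w_j>m2^qR_1\}$. For $j\notin I$, every $g$ has weighted error at most $m2^qR_1$. So only the indices in $I$ need to be controlled.

For $j\in I$ and $b\in U_J$, Lemma \ref{select} lets us write
\[
\chi_j(b)=\psi_j(b)+\epsilon_j(b),\qquad\psi_j(b)\in\tfrac1L\ZZ/\ZZ,\quad\epsilon_j(b)\in\mathbb Q,\quad|\epsilon_j(b)|\le\frac{R_1}{Lw_j}.
\]
Let $\Gamma\subset G\times\mathbb Q^I$ be generated by the elements $\tilde b=(b,\epsilon(b))$, $b\in U_J$. The formula $\psi_j(g,\epsilon)=\chi_j(g)-\epsilon_j$ defines homomorphisms $\Gamma\to\frac1L\ZZ/\ZZ$ with $\psi_j(\tilde b)=\psi_j(b)$. Let $\sigma$ be the dimension of the span of the vectors $\epsilon(b)$. The projection of $\Gamma$ to $\mathbb Q^I$ has image isomorphic to $\ZZ^\sigma$ and kernel contained in $G$. So $\Gamma$ is generated by $r+\sigma$ elements.

To bound $\sigma$, choose $\sigma'=\min\{\sigma,m\}$ elements $b_i\in U_J$ whose vectors $\epsilon(b_i)$ are independent. Suppose that $L\sum c_ib_i=0$, with integers $|c_i|<2^q$. For each $j\in I$, the number $L\sum c_i\epsilon_j(b_i)$ is an integer of absolute value at most $m2^qR_1/w_j<1$. It therefore vanishes, and so all $c_i$ vanish. This shows that $2^{q\sigma'}\le|LG|<2^m$. Hence $\sigma=\sigma'<m$, and
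\[
\sigma\le\frac{\log(n_1\cdots n_\rho)}{q\log2}=\frac{E_G(T)+\rho\log T}{q\log2}.
\]

The homomorphisms $\psi_j$, $j\in I$, generate a finite group $Y$ of rank at most $r+\sigma$. For each prime $p\mid L$, choose $I_p\subset I$ with $|I_p|\le r+\sigma$ such that the $\psi_j$, $j\in I_p$, span $Y/pY$. They generate a subgroup of $Y$ whose index $c_p$ is prime to $p$. Define
\[
\mathcal J=\{J\cup I_p\cup\{j\}:\ p\mid L\text{ prime},\ j\in[t]\}.
\]
This family has at most $t\log_2L\le Ft$ members, each of size at most $k$.

Suppose that $\Delta_{J'}(\theta)\le1$ for all $J'\in\mathcal J$. Choose for each pair $(p,j)$ an element $b_{p,j}$ with weighted error at most $1$ on $J\cup I_p\cup\{j\}$. After translating $\theta$ by an element of $\chi(G)$, we may assume that one of these elements is $0$. Then all of them lie in $U_J$.

For $j\in I$ let $\theta_j'$ be a point of $\frac1L\ZZ/\ZZ$ nearest to $\theta_j$. If $b\in U_J$ has weighted error at most $1$ at $j$, then
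\begin{equation}\label{round}
\tn{\theta_j-\psi_j(b)}\le\frac1{w_j}+\frac{R_1}{Lw_j}\le\frac{2R_1}{Lw_j}<\frac1{2L},
\end{equation}
and so $\psi_j(b)=\theta_j'$. In particular $\tilde b_{p,j}-\tilde b_{p,1}$ is annihilated by $\psi_i$ for all $i\in I_p$, and hence by $c_p\psi_j$. Writing $\psi=(\psi_j)_{j\in I}$, we obtain
\[
c_p\theta'=c_p\psi(\tilde b_{p,1})\in\psi(\Gamma)\qquad\text{for every prime }p\mid L.
\]
Also $L\theta'=0$, and the greatest common divisor of $L$ and all the $c_p$ is $1$. Therefore $\theta'\in\psi(\Gamma)$.

The group $\psi(\Gamma)$ has order at most $L^{2m}$, so it is generated by at most $2m\log_2L$ of the elements $\psi(\tilde b)$. Write $\theta'=\sum a_i\psi(\tilde b_i)$ with at most this many terms and $0\le a_i<L$. Put $g=\sum a_ib_i$. By \eqref{round}, for every $j\in I$,
\[
w_j\tn{\theta_j-\chi_j(g)}\le w_j\tn{\theta_j-\theta'_j}+w_j\sum_ia_i|\epsilon_j(b_i)|\le(2+2m\log_2L)R_1.
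\]
Both this bound and $m2^qR_1$ are at most $T(m2^q)^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and of the first claim of Theorem \ref{helly}]
By Propositions \ref{transfer} and \ref{family}, there is an absolute constant $C_1\ge1$ such that both $B$ and the distortion of the transform are at most $T(m2^q)^{C_1}$. Take
\[
T=D^{1-\eta/2},\qquad q=\Big\lfloor\frac{\eta\log_2D}{4C_1}\Big\rfloor.
\]
If $C_\eta$ is large, then $q\ge8$ and $T(m2^q)^{C_1}\le D$.

If $T\ge n_1$, replace $T$ by $n_1$ and $q$ by $8$. Then $\rho=0$ and $k=r+1$. If $T<n_1$, then $D<n_1^2$. In both cases $\log B\le Cm$, which gives the bound on the dimension. In the second case, for $C_\eta$ large,
\[
k\le r+1+(1+\eta)\frac{E_G(T)}{\log\log D}+\frac{C\rho}\eta.
\]
This is at most $k^+$, because $E_G(D^{1-\eta})\ge E_G(T)+\frac12\rho\eta\log D$ and $D$ is large in terms of $\eta$.
\end{proof}

\section{Transforms with Fewer Phases}

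The lower bounds come from a short relation that is not generated by the sparse relations of moderate length.

\begin{lemma}\label{obstruct}
Let $\chi_1,\dots,\chi_t$ be characters and let $X\ge1$. Assume that $k\ge2$ or that the characters are distinct. Suppose that a relation $a$ lies outside the group generated by the $k$-sparse relations $b$ with $\norm b_\infty\le X$. Then, for the translation action, every map of order at most $k$ has distortion at least
\[
\frac{X}{2\sqrt t\,\norm a_1}.
\]
\end{lemma}

\begin{proof}
By duality there is $\theta\in\TT^t$ with $b\cdot\theta=0$ for all such $b$, and $a\cdot\theta\ne0$. Passing to a multiple of $\theta$, we may assume that $\tn{a\cdot\theta}\ge\frac13$. Since $a$ is a relation,
\begin{equation}\label{far}
\max_j\tn{\theta_j-\chi_j(g)}\ge\frac1{3\norm a_1}\qquad(g\in G).
\end{equation}
If $\chi_i=\chi_j$ with $i\ne j$, then the corresponding $2$-sparse relation gives $\theta_i=\theta_j$. We may thus delete repeated characters without affecting \eqref{far}.

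For $\xi\in\TT^t$, let $x(\xi)$ have Fourier coefficient $\ee(\xi_j)$ at $\chi_j$, and $0$ at all other characters. By \eqref{far},
\[
d_G(x(\xi+\theta),x(\xi))\ge1/\norm a_1\qquad\text{for all }\xi.
\]
Let $\Phi$ be invariant, $1$-Lipschitz and of order at most $k$. Put $f(\xi)=\Phi(x(\xi))$, complexifying the target if necessary. Invariance shows that $\hat f$ is supported on relations. Mixed differences of $f$ in $k+1$ distinct variables vanish, so these relations are $k$-sparse. The Lipschitz bound and Parseval's identity give $\sum_bb_j^2\norm{\hat f(b)}^2\le1$ for each $j$. Therefore
\[
\int_{\TT^t}\norm{f(\xi+\theta)-f(\xi)}^2\,d\xi\le4\sum_{\norm b_\infty>X}\norm{\hat f(b)}^2\le\frac{4t}{X^2}.
\]
Comparing the last two displays proves the lemma.
\end{proof}

\subsection{The Cyclic Case}

For cyclic groups the example is explicit.

\begin{proposition}
Let $G=\ZZ_n$ act by translation, and let $k\ge2$. Every map of order at most $k$ has distortion at least $n/\big(4km^{3/2}(Cm\log m)^k\big)$.
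\end{proposition}

\begin{proof}
Among the first $2m$ primes, choose $p_1,\dots,p_m$ that do not divide $n$. They are at most $y=Cm\log m$. Take the frequencies $p_j^{-1}\bmod n$. A vector $b$ is a relation exactly when $n$ divides the numerator of $\sum b_j/p_j$.

Put $X=n/(2ky^{k-1})$; we may assume that $X\ge1$. If $b$ is a $k$-sparse relation with $\norm b_\infty\le X$, that numerator has absolute value less than $n$. Hence $\sum b_j/p_j=0$. On the other hand, the sums $\sum c_j/p_j$ with $0\le c_j<p_j$ are distinct, and there are more than $n$ of them. Two are congruent modulo $n$. Their difference gives a relation $a$ with $\norm a_1\le my$ and $\sum a_j/p_j\ne0$. Now apply Lemma \ref{obstruct}.
\end{proof}

\subsection{The General Case}

To treat all groups and all distortions, we replace the fractions $1/p$ by random vectors with prime denominators. Working in a higher dimension allows the primes to have size about $\log D$, even when $D$ is much smaller than $|G|$.

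\begin{proposition}\label{example}
Let $\eta,G,D,k^-$ be as in Theorem \ref{main}, let $1\le k\le k^-$, and put $X=D^{1+\eta/2}$. There are $t\le m$ characters and a relation $a$ among them, with $\norm a_\infty\le C\eta^{-2}\log D$, that lies outside the group generated by the $k$-sparse relations $b$ with $\norm b_\infty\le X$.
\end{proposition}

\begin{proof}
By increasing $C_\eta$, we may assume that $D$ is as large as needed in terms of $\eta$, and that $3m\le D^{\eta/4}$. Let $\rho\ge1$ be the number of $i$ with $n_i>D^{1+\eta}$. Let $A\cong\ZZ_{n_1}\times\cdots\times\ZZ_{n_\rho}$ be a subgroup of the dual group of $G$. Put
\[
h=\log|A|,\qquad E=E_G(D^{1+\eta})=h-\rho(1+\eta)\log D,
\]
\[
\epsilon=\frac\eta{32},\qquad\sigma=\max\Big\{\rho,\Big\lceil\frac{\epsilon h}{\log D}\Big\rceil\Big\},\qquad y=\frac{8\log D}{\epsilon^2}.
\]
Either $\sigma=\rho$ or $\sigma\le2\epsilon h/\log D$. In both cases $\log D\le h/\sigma\le\epsilon^{-1}\log D$, and
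\begin{equation}\label{margin}
h-\sigma\log(3mX)-4\epsilon h\ge(1-\eta/4)E.
\end{equation}
Indeed, $3mX\le D^{1+3\eta/4}$. In the first case we have $h-\sigma\log(3mX)\ge E+\frac\eta4\rho\log D$, while $4\epsilon h\le4\epsilon E+8\epsilon\rho\log D$. In the second case the left side of \eqref{margin} is at least $(1-8\epsilon)h$.

\emph{The primes.} Put $l=\lceil h/(\sigma\log y)\rceil$. Then $l\le2h/(\sigma\log y)\le\epsilon y/(4\log y)$. The interval $(y,2y]$ contains at least $y/(2\log y)$ primes. Choose the $l$ of them for which $|A/pA|$ is smallest, and let $Q$ be their product. The product of $|A/pA|$ over all primes is at most $|A|$, so
\[
|QA|\ge e^{(1-\epsilon)h}.
\]
Also $Q^\sigma>|A|$. Put $t=l\sigma\le2h/\log y$, so that $t\le m$ and $2^t\le e^{\epsilon h}$.

\emph{The characters.} For each prime $p\mid Q$, choose $\sigma$ vectors uniformly from $\{0,\frac1p,\dots,\frac{p-1}p\}^\sigma$, all independently. Call the resulting vectors $z_1,\dots,z_t$, and let $p_j$ be the prime attached to $z_j$. Independently choose a uniformly random homomorphism $\phi:Q^{-1}\ZZ^\sigma\to A$, and put $\chi_j=\phi(z_j)$.

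With probability at least $1-\sum_{p\mid Q}(p-1)^{-1}\ge\frac34$, the $\sigma$ vectors $pz_j$ attached to $p$ are linearly independent modulo $p$, for every $p\mid Q$. In that event the $Q^\sigma$ sums $\sum c_jz_j$, $0\le c_j<p_j$, are distinct. Two of them have the same image under $\phi$. This gives a relation $a$ with
\begin{equation}\label{witness}
\norm a_\infty\le2y,\qquad\sum_ja_jz_j\ne0.
\end{equation}

\emph{Sparse relations.} For $J\subset[t]$ with $|J|\le k$, let $\Lambda_J=\ZZ^\sigma+\sum_{j\in J}\ZZ z_j$. We claim that for every $R>0$,
\begin{equation}\label{count}
\EE\,\#\{z\in\Lambda_J\setminus\{0\}:\norm z_\infty\le R\}\le(2y)^k(3R)^\sigma.
\end{equation}
The lattice $\Lambda_J$ is the union of the at most $(2y)^k$ cosets $\ZZ^\sigma+\sum_Jc_jz_j$, $0\le c_j<p_j$. For fixed $c$, this coset is uniform in $Q_c^{-1}\ZZ^\sigma/\ZZ^\sigma$, where $Q_c$ is the product of the distinct primes $p_j$ with $c_j\ne0$. The cube $[-R,R]^\sigma$ contains no nonzero point of $Q_c^{-1}\ZZ^\sigma$ if $RQ_c<1$, and at most $(3RQ_c)^\sigma$ points otherwise. This proves \eqref{count}.

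Now fix the $z_j$, and let $z\in\Lambda_J\setminus\{0\}$. Write $z=cz'$ with $z'$ primitive in $\Lambda_J$, and $z'=c'z''$ with $z''$ primitive in $Q^{-1}\ZZ^\sigma$, where $c,c'$ are positive integers. Since $Qz''\in\Lambda_J$, the integer $c'$ divides $Q$. The element $\phi(z)$ is uniform in $cc'A$, which contains $cQA$. Put $d=\gcd(c,n_1)$. Then $z\in d\Lambda_J$, and since $A$ has rank $\rho$,
\[
\mathbb P_\phi(\phi(z)=0)\le\frac1{|cQA|}=\frac1{|dQA|}\le\frac{d^\rho}{|QA|}.
\]

Sum over $J$ and $d$, and use \eqref{count} with $R=mX/d$. The probability that $\phi$ annihilates a nonzero vector of sup norm at most $mX$ in some $\Lambda_J$ is at most
\[
2^t\sum_{d\mid n_1}\frac{d^\rho}{|QA|}(2y)^k\Big(\frac{3mX}d\Big)^\sigma\le\exp\big(3\epsilon h+k\log(2y)+\sigma\log(3mX)-h\big).
\]
Here we used $\sigma\ge\rho$, and the fact that the large integer $n_1>D$ has at most $n_1^\epsilon\le e^{\epsilon h}$ divisors. Since $\log(2y)\le(1+\eta/2)\log\log D$ and $k\le k^-$, we have $k\log(2y)\le(1-\eta/2)E$. By \eqref{margin} the probability is at most $e^{-\epsilon h}<\frac12$.

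We can therefore choose the $z_j$ and $\phi$ so that \eqref{witness} holds and no such vector is annihilated. Every $k$-sparse relation $b$ with $\norm b_\infty\le X$ then satisfies $\sum b_jz_j=0$. So does every integer combination of such relations, whereas $a$ does not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Choose independent characters $\chi_1,\dots,\chi_r$ of order $n_r$, and put $\chi_{r+1}=-(\chi_1+\cdots+\chi_r)$. These characters are distinct because $|G|\ge3$. All $r$-sparse relations lie in $n_r\ZZ^{r+1}$, while $(1,\dots,1)$ is a relation. Letting $X\to\infty$ in Lemma \ref{obstruct}, we see that no map of order at most $r$ has finite distortion.

Now let $2\le k\le k^-$. By Proposition \ref{example} and Lemma \ref{obstruct}, every map of order at most $k$ has distortion at least
\[
\frac{\eta^2D^{1+\eta/2}}{Cm^{3/2}\log D}.
\]
This exceeds $D$ when $C_\eta$ is large.
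\end{proof}

\begin{proof}[End of the proof of Theorem \ref{helly}]
Take the characters of Proposition \ref{example} with $k=\lfloor k^-\rfloor$, and choose $\theta$ as in the proof of Lemma \ref{obstruct}. Give every index the weight $w=X/(Cm\sqrt t)\ge1$, with $C$ large. For $|J|\le k$, the random relation $b$ of Lemma \ref{test} has $\norm b_\infty\le X$ with probability at least $\frac78$, by its moment bound. In that event $b\cdot\theta=0$. Hence $\EE|\ee(b\cdot\theta)-1|^2\le\frac12$, and so $\Delta_J(\theta)\le1$.

Thus every subsystem of size at most $k$ is solvable with $\epsilon_j=1/w$. By \eqref{far}, every $g$ has an error of at least $1/(3\norm a_1)$ in some inequality. This exceeds $D/w$ when $C_\eta$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{images}]
Here $r=d$ and $E_G(T)=d\log_+(n/T)$. Take $D=n^\alpha$ with $\alpha>0$ fixed, and choose $\eta$ small. For large $n$, Theorem \ref{main} shows that order $k$ allows distortion $D$ if $\alpha>(1-\kappa/d)_+$, and does not if $\alpha<1-\kappa/d$. This proves (a). In (b) the theorem applies with every fixed $\eta$, and $E_G(D^{1\pm\eta})=(d+o(1))\log n$. For (c), take $\eta=\frac12$ and $c>C_{1/2}$.
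\end{proof}

\end{document}
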